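# ON PSEUDOLINEAR SUMS OF RATIOS – THE LEVEL-LINE APPROACH

Claude

*Autonomous unpublished manuscript*

*MSC 2020:* 90C26, 90C32, 26B25

*Keywords:* Fractional programming, sum of ratios, pseudolinearity, convexifiability.

**Abstract:** We ask which pseudolinear functions can be built from ratios with a nonnegative convex numerator and a positive concave denominator. The numerator may have any sign if the denominator is affine. If a sum of $m$ such ratios is pseudolinear on an open convex set, then it is a function of $m$ linear fractional functions with a common denominator. The numerators and denominators need not be smooth. Conversely, a $C^2$ pseudolinear function of $m$ such linear fractional functions becomes, after an increasing transformation, a sum of $m$ ratios on any bounded open convex set whose closure lies in its domain. Both statements also hold for products of $m$ positive convex functions, with affine functions in place of the linear fractional ones.

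## 1. Introduction

Two classes of objective functions are central to fractional programming. The first consists of the linear fractional functions, whose pseudolinearity goes back to Martos [18]. The second consists of the ratios of a convex and a concave function [12], together with their sums [23].

Pseudolinear functions form a much larger class than linear fractional ones, because their level hyperplanes may turn in a nearly arbitrary way [7, 21, 24]. The known classifications of pseudolinear ratios do not show this freedom. Quadratic functions divided by an affine function, or by its square, were studied by R. Cambini and Carosi [4], Carosi and Martein [5] and Komlósi [17]. Each normal form in [17] is a function of one linear fractional function. The reduction scheme of [17], which replaces $g/h$ by $g-ch$, makes sense far beyond quadratic data. This suggests the following question.

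*Does a ratio of general convex and concave functions produce any new pseudolinear function? If one ratio is not enough, how many are needed?*

We show that each ratio accounts for exactly one linear fractional variable. A pseudolinear sum of $m$ ratios depends on at most $m$ linear fractional functions with a common denominator (Th. 1). The converse holds for $C^2$ pseudolinear functions, on relatively compact convex subdomains and up to an increasing transformation (Th. 2). In particular, every pseudolinear ratio of this kind comes from a ratio in one variable by a Charnes–Cooper transformation [6]. By contrast, the internal rate of return of $n$ cash flows needs $n$ ratios.

The closest earlier result belongs to the convexifiability problem of de Finetti and Fenchel [11, 13]; see [8] for a recent account. It says that a function with hyperplane level sets has a convex increasing transform only if these hyperplanes are parallel (Aumann [1], Monteiro [20], Reny [22]). This is the case of one summand with constant denominator in Th. 1. We know of no earlier extension of it to concave denominators or to several summands. Sums of quasiconvex functions of *separate* variables were studied by Debreu and Koopmans [10]. For the generalized convexity of special sums of ratios, see [3].

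The proof of Th. 1 borrows three classical tools:

- the Borsuk–Ulam theorem [19];
- the comparison of level intervals at matched extreme values, familiar from the one-dimensional Prékopa–Leindler inequality [14];
- the Cramér–Wold principle that a measure is determined by its projections [9].

Throughout, $X\subseteq R^n$ is a nonempty open convex set. An *increasing transform* of $f$ is a function $\varphi\circ f$ with $\varphi$ continuous and strictly increasing.

**Definition 1.** A differentiable function $f$ is *pseudolinear* on $X$ if both $f$ and $-f$ are pseudoconvex. A continuous function is *semistrictly quasilinear* if it is constant or strictly monotone on every segment.

Pseudolinear functions and their increasing transforms are semistrictly quasilinear. The gradient of a nonconstant pseudolinear function never vanishes. See [3, 16] for these notions.

**Definition 2.** A function $r=g/h$ is a *convex–concave ratio* if $g$ is convex, $h$ is concave and positive, and either $g\ge0$ or $h$ is affine.

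For every value $c$ of such a ratio the function $g-ch$ is convex. Hence $r$ is *semistrictly quasiconvex*: at an inner point of a segment $[p,q]$ it is at most $\max\{r(p),r(q)\}$, and the inequality is strict if $r(p)\ne r(q)$.

## 2. Analysis of pseudolinearity – the level-line approach

### 2.1. Level hyperplanes

We begin with some standard facts, in the form needed later. Put
$$\hat x=(x,1),\qquad \hat X=\{\tau\hat x:\ x\in X,\ \tau>0\}\subseteq R^{n+1}.$$
We identify affine functions on $R^n$ with linear forms on $R^{n+1}$. A function $u$ on $X$ extends to $\hat X$ by $\hat u(\tau\hat x)=u(x)$. This extension preserves semistrict quasilinearity.

The perspective $\tilde g(\tau\hat x)=\tau g(x)$ of a convex, concave or affine function is again convex, concave or affine. So if $r=g/h$ is a convex–concave ratio on $X$, then $\hat r=\tilde g/\tilde h$ is one on $\hat X$.

**Lemma 1.** *Let $f$ be nonconstant and semistrictly quasilinear on $X$. For each $c\in f(X)$ there is an affine function $H_c$, unique up to a positive factor, with*
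$$\operatorname{sign}(f(x)-c)=\operatorname{sign}H_c(x),\qquad x\in X. \tag{1}$$

**Proof.** Let $f(x)=c$ and choose $y$ with $f(y)\neq c$. Then $f$ is strictly monotone on the line through $x$ and $y$. So $x$ lies in the closure of both open convex sets $\{f<c\}$ and $\{f>c\}$. An affine function separating these sets therefore satisfies (1). Its zero hyperplane is determined by the level set $\{f=c\}$. ◇

**Definition 3.** For such an $f$, let $V(f)$ be the linear span of the functions $H_c$, $c\in f(X)$. Put
$$\rho(f)=\dim V(f)-1,\qquad \kappa(f)=\dim\big(V(f)+R\cdot1\big)-1 .$$

Increasing transforms do not change these numbers. For pseudolinear $f$, the number $\kappa(f)$ is the dimension spanned by the gradients of $f$.

**Lemma 2.** *Let $f$ be nonconstant and semistrictly quasilinear on $X$.*

(i) *Let $L_1,\dots,L_k,D$ be linearly independent affine functions whose span contains $V(f)$, with $D>0$ on $X$. Then $y(x)=(L_1(x),\dots,L_k(x))/D(x)$ maps $X$ onto an open convex set $Y\subseteq R^k$, and $f=\Psi\circ y$ with $\Psi$ semistrictly quasilinear on $Y$. If $f$ is $C^2$ and pseudolinear, then so is $\Psi$.*

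(ii) *$\rho(f)$ is the least $k$ such that $f$ is a function of $L_1/D,\dots,L_k/D$ for some affine $L_j$ and $D$, with $D>0$ on $X$. If $D=1$ is required, the least such $k$ is $\kappa(f)$.*

**Proof.** (i) The linear map $\Lambda=(L_1,\dots,L_k,D)$ is onto $R^{k+1}$. So $Y=\{y:(y,1)\in\Lambda\hat X\}$ is open and convex. Each $H_c/D$ is an affine function of $y$. By (1), $\Psi$ is well defined and its level sets are hyperplane sections of $Y$.

Locally $\Psi(y)=\hat f(\sigma(y,1))$ for a suitable linear right inverse $\sigma$ of $\Lambda$. Thus $\Psi$ is as smooth as $f$. Being continuous with such level sets, $\Psi$ is semistrictly quasilinear. If $\nabla f$ never vanishes, neither does $\nabla\Psi$. Then $\nabla\Psi$ is a positive multiple of the gradient of the corresponding $H_c/D$, which gives pseudolinearity.

(ii) Take two different values $c,c'$. The map $(H_c,H_{c'})$ sends $\hat X$ onto an open convex cone in $R^2$ that misses the origin. Hence some $D\in V(f)$ is positive on $X$, and (i) gives a representation with $k=\rho(f)$.

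Conversely, let $f$ be a function of $L_1/D,\dots,L_k/D$. If $v\in R^{n+1}$ is annihilated by $D$ and by all $L_j$, then $\hat f$ is locally constant in the direction $v$. So every $H_c$ annihilates $v$. It follows that $V(f)$ lies in the span of $D,L_1,\dots,L_k$, and $\rho(f)\le k$. The same argument with $V(f)+R\cdot1$ and $D=1$ gives the claim on $\kappa(f)$. ◇

### 2.2. Level lines in a rectangle

Let $\Pi=[-1,1]\times[0,1]$, with coordinates $(s,t)$.

**Definition 4.** Let $U$ be continuous and semistrictly quasiconvex on $\Pi$, with minimum $\mu$. We call $U$ *trapezoidal* if for every $c\ge\mu$ there are affine functions $0\le\alpha_c\le\beta_c\le1$ on $[-1,1]$ such that
$$\{U\le c\}=\{(s,t):\ \alpha_c(s)\le t\le\beta_c(s)\}.$$

The first step shows that one scalar condition on each summand straightens all level curves.

**Lemma 3.** *Let $U_0,\dots,U_m$ be continuous and semistrictly quasiconvex on $\Pi$, with $\sum_iU_i=0$. Suppose that*
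$$\min_tU_i(-1,t)=\min_tU_i(1,t),\qquad i=0,\dots,m. \tag{2}$$
*Then every $U_i$ is trapezoidal.*

**Proof.** Let $\mu_i$ be the common value in (2). Let $\ell_i(s,c)$ be the length of the interval $\{t:U_i(s,t)\le c\}$, and put
$$\delta_i(c)=\ell_i(0,c)-\tfrac12\big(\ell_i(-1,c)+\ell_i(1,c)\big).$$
For $c<\mu_i$ the intervals at $s=\pm1$ are both empty. For $c\ge\mu_i$ they are both nonempty, and by convexity the interval at $s=0$ contains their Minkowski average. Hence $\delta_i\ge0$.

For a common upper bound $C$ of the $U_i$ we have
$$\int_{-\infty}^C\ell_i(s,c)\,dc=C-\int_0^1U_i(s,t)\,dt .$$
Since $\sum_iU_i=0$, it follows that $\sum_i\int\delta_i(c)\,dc=0$. Each $\delta_i$ is right continuous, so each vanishes identically.

For $c\ge\mu_i$, the set $\{U_i\le c\}$ lies between a convex graph $\alpha_c$ and a concave graph $\beta_c$ over $[-1,1]$. The equality $\delta_i(c)=0$ says that both graphs meet their chords at $s=0$. So both are affine.

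For $c<\mu_i$ we obtain $\ell_i(0,c)=0$. By continuity, $U_i(0,t)\ge\mu_i$ for all $t$. Suppose that $U_i(p)<\mu_i$ at some $p\in\Pi$. Join $p$ to a point with value $\mu_i$ on the vertical side beyond the line $s=0$. Semistrict quasiconvexity gives a point of that line with value below $\mu_i$, a contradiction. Thus $\mu_i=\min_\Pi U_i$. ◇

We now describe a trapezoidal function $U$ in more detail.

If $|s|<1$ and $c=U(s,0)$, then the nonnegative affine function $\alpha_c$ vanishes at $s$, hence identically. So $U\le c$ on the whole bottom edge. It follows, using continuity at the corners, that $U$ has a constant value $c^-$ on the bottom edge. In the same way it has a constant value $c^+$ on the top edge.

By semistrict quasiconvexity, $U(s,\cdot)$ decreases strictly on $[0,\alpha_\mu(s)]$, equals $\mu$ on $[\alpha_\mu(s),\beta_\mu(s)]$, and increases strictly on $[\beta_\mu(s),1]$. The inverses of the first and last pieces are $c\mapsto\alpha_c(s)$ on $[\mu,c^-]$ and $c\mapsto\beta_c(s)$ on $[\mu,c^+]$. These are continuous and strictly monotone.

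We record each level line by its heights at the two vertical sides. This gives the *lower arc* and the *upper arc* of $U$ in $[0,1]^2$:
$$A(c)=(\alpha_c(-1),\alpha_c(1)),\quad \mu\le c\le c^-,$$
$$B(c)=(\beta_c(-1),\beta_c(1)),\quad \mu\le c\le c^+.$$
The lower arc ends at $(0,0)$ and the upper arc at $(1,1)$. Either may be a single point.

Let $\nu^-$ and $\nu^+$ be the images of Lebesgue measure $dc$ under $A$ and $B$. Put $\pi_s(p,q)=\frac{1-s}2p+\frac{1+s}2q$, so that $\pi_sA(c)=\alpha_c(s)$ and $\pi_sB(c)=\beta_c(s)$. Then
$$\nu^-\{\pi_s\le t\}=\begin{cases}c^--U(s,t),&t\le\alpha_\mu(s),\\ c^--\mu,&t\ge\alpha_\mu(s),\end{cases}\qquad
\nu^+\{\pi_s\le t\}=\begin{cases}0,&t\le\beta_\mu(s),\\ U(s,t)-\mu,&t\ge\beta_\mu(s).\end{cases}$$
Consequently
$$U(s,t)-c^-=(\nu^+-\nu^-)\{\pi_s\le t\},\qquad (s,t)\in\Pi. \tag{3}$$

The second step uses the fractional structure, through the auxiliary function $g-ch$.

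**Lemma 4.** *Let $r=g/h$ be a convex–concave ratio on a convex neighborhood of $\Pi$. Suppose that $r$ is trapezoidal on $\Pi$, with $\mu<c^+$. Then*
$$1-\beta_c(-1)=\theta\,\big(1-\beta_c(1)\big),\qquad \mu\le c\le c^+,\qquad\text{where }\ \theta=\frac{h(-1,1)}{h(1,1)}. \tag{4}$$
*In particular, the upper arc lies on a straight line through $(1,1)$.*

**Proof.** Let $\mu<c<c^+$. Then $c>0$ or $h$ is affine. On the chord $t=\beta_c(s)$ we have $g=ch$, so both $g$ and $h$ are affine along this chord. In particular, $w_c(s)=h(s,\beta_c(s))$ is affine in $s$.

A convex function that is affine on a segment has the same subgradients at all inner points of the segment. Indeed, a supporting affine function at one such point agrees with the function on the whole segment. Hence the right partial derivatives
$$\partial_t^+g(s,\beta_c(s))=\gamma(c),\qquad \partial_t^+h(s,\beta_c(s))=\eta(c)$$
do not depend on $s\in(-1,1)$.

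The convex function $t\mapsto(g-ch)(s,t)$ is negative at $\beta_\mu(s)$ and zero at $\beta_c(s)$. So $k(c)=\gamma(c)-c\,\eta(c)$ is positive. By the quotient rule, $\partial_t^+r(s,\beta_c(s))=k(c)/w_c(s)$. Passing to the inverse function, and then using the chain rule, we get
$$\partial_c^+\beta_c(s)=\frac{w_c(s)}{k(c)},\qquad \partial_c^+w_c(s)=\frac{\eta(c)}{k(c)}\,w_c(s). \tag{5}$$
Since $\beta_c$ and $w_c$ are affine in $s$, these equations also hold at $s=\pm1$.

A continuous function whose right derivative vanishes on an interval is constant. By the second equation in (5), $w_c(-1)/w_c(1)$ is therefore constant. Letting $c\to c^+$ shows that it equals $\theta$. By the first equation, $\beta_c(-1)-\theta\beta_c(1)$ is then constant, and its limit at $c^+$ is $1-\theta$. This is (4). ◇

The third step compares the level lines of the different summands.

**Lemma 5.** *Let $U_0,\dots,U_m$ be trapezoidal, with $\sum_iU_i=0$. Suppose that $U_0$ is strictly decreasing in $t$. Suppose also that for $i\ge1$, $U_i$ is an increasing transform of a convex–concave ratio $g_i/h_i$ defined on a convex neighborhood of $\Pi$. Then $U_0$ does not depend on $s$, and $h_i(-1,1)=h_i(1,1)$ for at least one $i\ge1$.*

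**Proof.** Attach the index $i$ to the arcs and measures of $U_i$, and put $\nu=\sum_i(\nu_i^+-\nu_i^-)$. Summing (3) over $i$ gives $\nu\{\pi_s\le t\}=0$ on $\Pi$. So the image of $\nu$ under each $\pi_s$ is zero. Therefore
$$\int\big((1-\sigma)p+\sigma q\big)^j\,d\nu(p,q)=0,\qquad 0\le\sigma\le1,\quad j=0,1,2,\dots$$
For fixed $j$, the polynomials $(1-\sigma)^{j-l}\sigma^l$, $0\le l\le j$, are linearly independent. Hence all moments of $\nu$ vanish. Since $\nu$ has compact support, the Weierstrass theorem gives $\nu=0$.

As $U_0$ is strictly decreasing in $t$, we have $\nu_0^+=0$, and $A_0$ is a simple arc from $(1,1)$ to $(0,0)$. The support of $\nu_0^-$ is the whole of $A_0$. From $\nu=0$ we obtain
$$\nu_0^-\le\sum_{i=0}^m\nu_i^-=\sum_{i=1}^m\nu_i^+ .$$
Thus $A_0$ is covered by those upper arcs $B_i$, $i\ge1$, that are not single points.

Increasing transforms do not change the family of sublevel sets. By Lemma 4, $A_0$ therefore lies in a finite union of straight lines through $(1,1)$. The set $A_0\setminus\{(1,1)\}$ is connected and contains $(0,0)$, so it lies on the diagonal. Hence all level lines of $U_0$ are horizontal.

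Finally, some $B_i$ contains $(0,0)$. For this $i$, equation (4) gives $\theta=1$. ◇

## 3. Pseudolinearity of sums of ratios

### 3.1. The necessary condition

Consider the function
$$F(x)=\sum_{i=1}^m\varphi_i\!\left(\frac{g_i(x)}{h_i(x)}\right),\qquad x\in X, \tag{6}$$
where each $r_i=g_i/h_i$ is a convex–concave ratio on $X$, and each $\varphi_i$ is continuous and strictly increasing on $r_i(X)$. This covers sums of ratios. With $\varphi_i=\log$ it also covers products of positive ratios.

**Theorem 1.** *Let $F$ in (6) be nonconstant and semistrictly quasilinear; for instance, let it be an increasing transform of a nonconstant pseudolinear function. Then $\rho(F)\le m$. That is, on the whole of $X$, $F$ is a function of $m$ linear fractional functions with a common positive denominator.*

*If all $h_i$ are constant, then $\kappa(F)\le m$. That is, $F$ is a function of $m$ affine functions.*

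**Proof.** Put $W=V(F)$ for the first claim and $W=V(F)+R\cdot1$ for the second. Suppose that $\dim W\ge m+2$. Then there is a subspace $Z\subseteq R^{n+1}$ of dimension $m+2$ in which no nonzero vector is annihilated by all of $W$.

Since $V(F)$ is finite dimensional, we can choose $a,b\in X$ with $F(a)<F(b)$ such that the $H_c$ with $F(a)\le c\le F(b)$ span $V(F)$. Put $z(t)=(1-t)\hat a+t\hat b$. Choose $\varepsilon>0$ so small that, whenever $\|v\|\le\varepsilon$ and $(s,t)\in\Pi$,
$$z(t)+sv\in\hat X\qquad\text{and}\qquad \hat F(\hat a+sv)<\hat F(\hat b+sv).$$
Define
$$U_0^v(s,t)=-\hat F(z(t)+sv),\qquad U_i^v(s,t)=\varphi_i\big(\hat r_i(z(t)+sv)\big),\quad i=1,\dots,m.$$
These functions are continuous and semistrictly quasiconvex on $\Pi$, and their sum is zero. Moreover, $U_0^v$ is strictly decreasing in $t$.

Consider the map
$$v\longmapsto\Big(\min_tU_i^v(1,t)-\min_tU_i^v(-1,t)\Big)_{i=0,\dots,m}$$
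on the $(m+1)$-dimensional sphere $\{v\in Z:\|v\|=\varepsilon\}$. It is continuous and odd. By the Borsuk–Ulam theorem, every continuous odd map from this sphere to $R^{m+1}$ has a zero. Fix such a zero $v$.

Condition (2) holds for this $v$. By Lemmas 3 and 5,
$$\hat F(z(t)+sv)=\hat F(z(t)),\qquad (s,t)\in\Pi.$$
Every $c\in[F(a),F(b)]$ equals $\hat F(z(t))$ for some $t$. By (1), $H_c$ then vanishes at both $z(t)$ and $z(t)+v$, so $H_c(v)=0$. Thus $V(F)$ annihilates $v$. This contradiction proves the first claim.

If all $h_i$ are constant, then $\tilde h_i(z(t)+sv)=h_i\cdot(1+sv_{n+1})$. The last assertion of Lemma 5 gives $v_{n+1}=0$. So the linear form corresponding to the constant $1$ also annihilates $v$, and we reach the same contradiction. ◇

For a single ratio we can describe the numerator and the denominator as well.

**Corollary 1.** *Let $r=g/h$ be a nonconstant convex–concave ratio that is pseudolinear, or merely semistrictly quasilinear, on $X$. Then there are affine functions $L$ and $D$, with $D>0$ on $X$, such that*
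$$g=D\cdot P(L/D),\qquad h=D\cdot Q(L/D).$$
*Here $P$ is a convex and $Q$ a positive concave function of one variable, and $P/Q$ is strictly increasing.*

**Proof.** By Th. 1 and Lemma 2, $r=\psi(L/D)$ with $\psi$ strictly monotone on an open interval. Changing the sign of $L$ if necessary, we may take $\psi$ increasing.

Fix $\tau$ in this interval. Put $c=\psi(\tau)$ and $S=\{x\in X:L(x)=\tau D(x)\}$. The range of $r$ is open, so $c>0$ or $h$ is affine. Choose a direction $e$ in which $L-\tau D$ has derivative $1$.

As in the proof of Lemma 4, $g$ and $h$ are affine on $S$. The right derivative of $r$ in the direction $e$ at $x\in S$ equals $k/h(x)$, where $k>0$ does not depend on $x$. The derivative of $L/D$ in the same direction is $1/D(x)$. Hence $\psi'_+(\tau)$ exists and equals $kD(x)/h(x)$ for all $x\in S$.

So $h/D$ has a constant value $Q(\tau)$ on $S$. Put $P=\psi Q$. On the convex set $\hat X\cap\{D=1\}$ we have $\tilde g=P(L)$ and $\tilde h=Q(L)$. Therefore $P$ is convex and $Q$ is concave. ◇

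### 3.2. The sufficient condition

We write $X'\Subset X$ if $X'$ is a nonempty bounded open convex set whose closure lies in $X$. The construction rests on $k$ convex–concave ratios of $k-1$ variables whose sum is zero.

**Lemma 6.** *Let $\Psi$ be $C^2$ near a compact convex set $C\subseteq R^k$, with $\partial\Psi/\partial y_k>0$ on $C$. For all sufficiently large $K$ we have*
$$e^{K\Psi}=\sum_{i=1}^k\frac{G_i}{\lambda_i}\quad\text{on }C,$$
*where the $\lambda_i$ are affine and positive on $C$, and the $G_i$ are $C^2$ with positive definite Hessians on $C$.*

**Proof.** Put $\Theta=e^{K\Psi}$. For large $K$,
$$\partial_k^2\Theta=K\Theta\big(K(\partial_k\Psi)^2+\partial_k^2\Psi\big)>0\quad\text{on }C.$$
This settles the case $k=1$, with $\lambda_1=1$.

Let $k\ge2$ and $y'=(y_1,\dots,y_{k-1})$. Choose a simplex in $R^{k-1}$ whose interior contains the projection of $C$. Let $\lambda_1(y'),\dots,\lambda_k(y')$ be its barycentric coordinates, and put
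$$E_i=\lambda_i\sum_{j=1}^k\log\frac{\lambda_i}{\lambda_j}.$$
Then $\sum_iE_i/\lambda_i=0$. For $\xi\in R^{k-1}$, direct differentiation gives
$$\xi^T\nabla^2E_i\,\xi=\lambda_i\sum_{j=1}^k\left(\frac{\nabla\lambda_i^T\xi}{\lambda_i}-\frac{\nabla\lambda_j^T\xi}{\lambda_j}\right)^2 .$$
If this vanishes, then all quotients $\nabla\lambda_j^T\xi/\lambda_j$ are equal. Since $\sum_j\lambda_j=1$, they are all zero, and so $\xi=0$. Thus $E_i$ has a positive definite Hessian in the variables $y'$.

Now set $G_i=\lambda_i\Theta/k+ME_i$. Then $\sum_iG_i/\lambda_i=\Theta$ for every $M$. The $(k,k)$ entry of $\nabla^2G_i$ is $\lambda_i\partial_k^2\Theta/k>0$. Its Schur complement is $M\nabla^2_{y'}E_i$ plus a matrix that is independent of $M$ and bounded on $C$. For large $M$ this complement is positive definite on $C$. By Haynsworth's inertia formula [15], so is $\nabla^2G_i$. ◇

**Theorem 2.** *Let $f$ be nonconstant, $C^2$ and pseudolinear on $X$, and let $X'\Subset X$. For all sufficiently large $K$ the following statements hold on $X'$.*

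(i) *$e^{Kf}$ is a sum of $\rho(f)$ ratios with convex numerators and positive affine denominators.*

(ii) *For all sufficiently large $N$, depending on $K$, the function $\exp(Ne^{Kf})$ is a product of $\kappa(f)$ positive convex functions.*

**Proof.** Let $W\supseteq V(f)$ be a space of affine functions of dimension $k+1$. Since $f$ has no maximum on $X$, there is $z\in X$ with $f(z)>\max_{\overline{X'}}f$. The function $D=-H_{f(z)}\in W$ vanishes at $z$. It is positive on $X_0=\{f<f(z)\}$, which contains $\overline{X'}$.

For $c\in f(X_0)$ we have $H_c(z)>0$, so evaluation at $z$ is a nonzero functional on $W$. Hence we can complete $D$ to a basis $L_1,\dots,L_k,D$ of $W$ with
$$L_1(z)=\dots=L_{k-1}(z)=0,\qquad L_k(z)=1.$$
By Lemma 2, $f=\Psi\circ y$ on $X_0$, where $y=L/D$ and $\Psi$ is $C^2$ and pseudolinear. The coefficient of $y_k$ in $H_c/D$ is $H_c(z)>0$. Hence $\partial\Psi/\partial y_k>0$.

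Apply Lemma 6 to the compact convex set $y(\overline{X'})$. We get
$$e^{Kf}=\sum_{i=1}^k\frac{g_i}{h_i},\qquad g_i=D\cdot G_i(y),\quad h_i=D\cdot\lambda_i(y).$$
Each $h_i$ is affine and positive. With $J$ denoting the Jacobian of $y(x)$, we have $\nabla^2g_i=D\,J^T\nabla^2G_i\,J$, so each $g_i$ is convex on $X'$. The choice $W=V(f)$ proves (i).

For (ii), Lemma 2 with $D=1$ allows us to assume that $n=\kappa(f)$. Let $W$ be the space of all affine functions, so that $k=n$. Then $J$ is nonsingular, and $\nabla^2g_i$ is positive definite on $\overline{X'}$.

Put $u_i=g_i/h_i$. Differentiating $g_i=h_iu_i$ twice, we find for $\xi\in R^n$ that
$$\begin{aligned}h_i\,\xi^T\big(\nabla^2u_i+N\nabla u_i\nabla u_i^T\big)\xi&=\xi^T\nabla^2g_i\,\xi-2(\nabla h_i^T\xi)(\nabla u_i^T\xi)+Nh_i(\nabla u_i^T\xi)^2\\&\ge\xi^T\nabla^2g_i\,\xi-\frac{(\nabla h_i^T\xi)^2}{Nh_i}.\end{aligned}$$
For large $N$ the last expression is nonnegative for all $\xi$, throughout $\overline{X'}$. So each $e^{Nu_i}$ is convex on $X'$, and $\exp(Ne^{Kf})=\prod_ie^{Nu_i}$. ◇

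Together, the two theorems answer the question of the Introduction.

**Theorem 3.** *Let $f$ be nonconstant, $C^2$ and pseudolinear on $X$, and let $m\ge1$.*

(i) *$\rho(f)\le m$ if and only if, on every $X'\Subset X$, some increasing transform of $f$ is a sum of $m$ convex–concave ratios.*

(ii) *$\kappa(f)\le m$ if and only if, on every $X'\Subset X$, some increasing transform of $f$ is a product of $m$ positive convex functions.*

**Proof.** The representations are given by Th. 2, after adding summands $0$ or factors $1$.

Conversely, finitely many of the $H_c$ span $V(f)$. Choose $X'\Subset X$ meeting the corresponding level sets. Then $V(f|_{X'})=V(f)$, and Th. 1 applies on $X'$. In case (ii) we apply it to the logarithm of the product. ◇

### 3.3. An example and remarks

**Example.** For $x$ in the open positive orthant of $R^n$, let $f(x)$ be the unique positive solution $t$ of
$$\frac{x_1}{t}+\frac{x_2}{t^2}+\dots+\frac{x_n}{t^n}=1 .$$
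Then $f-1$ is the internal rate of return of a unit investment with cash flows $x_1,\dots,x_n$; compare [2, Sec. 3.4]. The function $f$ is smooth with nonvanishing gradient, and (1) holds with $H_c=\sum_jc^{-j}x_j-1$. So $f$ is pseudolinear.

By the Vandermonde determinant, any $n+1$ of the $H_c$ are linearly independent. Hence $\rho=\kappa=n$ on every nonempty open convex subset of the orthant. On such a set, no increasing transform of $f$ is a sum of fewer than $n$ convex–concave ratios, or a product of fewer than $n$ positive ones. By Th. 2, $n$ terms suffice on every relatively compact one. For $n=2$ the function is $\frac12\big(x_1+\sqrt{x_1^2+4x_2}\big)$, and it needs exactly two ratios.

**Remark 1.** Th. 1 also covers sums of positive ratios with concave numerators and convex denominators. Indeed, $-h/g$ is an increasing transform of $g/h$, so the theorem applies to $-F$.

Some restriction on the curvature of the data is needed. On $X'\Subset X$, every $C^2$ function is a difference of two convex functions. Applying this to $\log f$ shows that every positive $C^2$ function $f$ is a quotient of two convex functions there.

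**Remark 2.** The increasing transform in Th. 3 cannot be omitted, even for $n=1$. Let $r=g/h$ be a convex–concave ratio on $(-1,1)$ with $r'(0)>0$. The convexity of $g-r(0)h$ and the bound $h\le2h(0)$ give
$$r(x)-r(0)\ge\tfrac12r'(0)\,x,\qquad 0<x<1.$$
The pseudolinear function $\arctan4x$ violates this inequality near $x=1$, although it has $\rho=1$.

**Remark 3.** For the quadratic classes of [17], local pseudolinearity at two or three regular points with different values already determines the form of the function. Th. 1 has no such version with finitely many points.

To see this, let $f$ be nonconstant and pseudolinear, let $X'\Subset X$, and let $c_1<\dots<c_l$ be values of $f$ on $X'$. Define affine functions $a_j=b_j+K_jH_{c_j}$ successively, starting from $b_1=0$ and $K_1=1$. Choose $b_j$ larger than $a_1,\dots,a_{j-1}$ on $\overline{X'}$. Then choose $K_j>0$ so large that $a_j<0$ on $\overline{X'}\cap\{f\le c_{j-1}\}$.

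The convex function $\max_ja_j$ coincides with $a_j$ near each point of $X'\cap\{f=c_j\}$. It is therefore locally pseudolinear along all $l$ level sets, with the different values $b_j$. By the Example, the corresponding $H_{c_j}$ can span a space of dimension $n+1$.
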